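# LIMITS OF LINE SEARCH AND OF COMPUTATION FOR ITERATIVELY REWEIGHTED LEAST SQUARES WITH ESTIMATED VARIANCE PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When variances depend on the mean and on unknown parameters, the generalized least squares estimate is a fixed point of iteratively reweighted least squares. This iteration can fail. Bell and Schumitzky obtained convergence by adding a line search and changing the estimate. We ask whether a line search, or any efficient method, can deliver the original estimate. All our means are affine. For six values in two data sets, we show that the estimate can be unique and yet unreachable from every other point by any step sizes in $[0,1]$. For a suitable design with many small data sets, this happens with probability tending to one when the data are Poisson and the model is true. For such data and worst-case box-constrained designs, it is PPAD-hard under randomized reductions to find a point whose step is at most $N^{1/2-\gamma}$ standard errors. Here $N$ is the sample size and $\gamma>0$ is fixed, and no step exceeds $N^{1/2}$. For worst-case data, high accuracy, and a nonconstant rational variance function satisfying a convexity condition, two data sets can be fitted on a box in polynomial time, while three are PPAD-complete.

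**Key words.** Iteratively reweighted least squares, generalized least squares, line search, PPAD

**AMS subject classifications.** 65K05, 62J12, 68Q17

## 1. Introduction

**1.1. Background.** A standard way to fit a heteroscedastic model alternates between estimating the variances and solving a weighted least-squares problem [7]. Bell and Schumitzky [5] showed that this can oscillate. Their convergent algorithm differs from it by a line search and by an extra term in the subproblem [5, Remark 3.1]. The extra term changes the target from the generalized least squares (GLS) estimate to the extended least squares (ELS) estimate.

In their counterexample the iteration is $x\mapsto 2-x$, so a half step finds the GLS estimate at once. This suggests asking whether the change of target is needed. We study the question in the following setting.

*Assumption 1.1.* The set $C\subset\mathbf R^n$ is compact and convex, and $U\subseteq\mathbf R^m$ is open. The data are $y_1,\dots,y_N$. The map $S=(S_1,\dots,S_N)$ is affine and one-to-one. Each $V_j(s,u)$ is positive and twice continuously differentiable for $s$ near $S_j(C)$ and $u\in U$. For each $x\in C$, the function

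$$L_N(x,u)=\frac12\sum_{j=1}^N\left\{\log V_j(S_j(x),u)+\frac{(y_j-S_j(x))^2}{V_j(S_j(x),u)}\right\}$$

has a unique minimizer $\widehat u(x)\in U$.

Put $\sigma_j^2(x)=V_j(S_j(x),\widehat u(x))$, and let $T(x)$ minimize $\sum_j(y_j-S_j(z))^2/\sigma_j^2(x)$ over $z\in C$. A *GLS estimate* is a fixed point of $T$. Any backtracking or damping rule generates a sequence

$$x^{k+1}=x^k+\lambda^k\,(T(x^k)-x^k),\qquad 0\le\lambda^k\le1. \tag{1.1}$$

Writing $h=T(x)-x$, define

$$g(x)=\sum_j\frac{S_j(x)-y_j}{\sigma_j^2(x)}\nabla S_j,\qquad F(x)=\sum_j\frac{\nabla S_j\nabla S_j^T}{\sigma_j^2(x)},$$

$$\rho(x)=\sqrt{h^TF(x)h},\qquad \Gamma(x)=\max_{z\in C}\,g(x)^T(x-z).$$

*Remark 1.1.* Since $F^{-1}$ is the usual covariance estimate, $\rho$ is the length of the step in standard errors. The optimality condition for $T(x)$ is $(g+Fh)^T(z-x-h)\ge0$ for all $z\in C$. Taking $z=x$ gives

$$\rho^2\le -g^Th\le\Gamma. \tag{1.2}$$

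For general $z$ it gives $g^T(x-z)\le-g^Th+h^TF(z-x)$. By the Cauchy-Schwarz inequality,

$$\Gamma\le\rho\,\max_{z\in C}\Big[\sum_j\big(y_j+S_j(z)-2S_j(x)\big)^2/\sigma_j^2(x)\Big]^{1/2}. \tag{1.3}$$

A merit function for (1.1) is known in two cases. If $u$ is a single scale factor, one can use the quasi-likelihood [18], which underlies step halving [13]. If the variances do not depend on the means, GLS and ELS coincide; see [4]. Estimating functions need not be gradients in general [12], but this alone does not exclude a successful line search. Jiang, Luan and Wang [10] prove that a related iteration converges with probability tending to one when each of boundedly many covariances is estimated from a growing sample.

Counter Example 2.3 shows that no line search works in a model combining the two favorable cases. Sections 3 and 4 consider arbitrary algorithms. Under the hypotheses of Theorem 4.4, they place the boundary of tractability between two and three data sets. Section 5 shows that both kinds of failure occur for suitable designs with Poisson data drawn from the model. There the data sets are many and small, as in Neyman and Scott [15].

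PPAD is the complexity class of approximate Brouwer fixed points [16], and its complete problems are believed to have no polynomial-time algorithm. The closest hardness result we know concerns repeated retraining [2]. There the input includes an arbitrary affine shift of the data distribution. Here the data do not move, and all feedback passes through fitted variances. The contrast between one and two feedback variables comes from work on low-rank games [1, 14]. The use of squared gate errors with decreasing weights is taken from [9], where it is credited to Krentel.

**1.2. Notation.**

| | |
|---|---|
| $G(x)$ | The ELS objective $L_N(x,\widehat u(x))$ |
| $[t]$ | In Section 4, the point of $[0,1]$ nearest to $t$ |
| $\lvert z\rvert$ | The Euclidean norm |
| $f^{(1)}$ | The derivative of $f$ |
| $\mathbf e_k,\ \mathbf 1$ | The $k$-th unit vector and the vector of ones |

## 2. Examples

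**2.1. Multiple data sets.** Divide the indices into $m$ data sets, let $U=(0,\infty)^m$, and let $V_j(s,u)=u_i\,v(s)$ in set $i$. This combines Examples 2.1 and 2.2 of [5]. The estimate $\widehat u_i(x)$ is the average of $(y_j-S_j(x))^2/v(S_j(x))$ over set $i$. It exists provided that $x$ does not fit that set exactly.

In this model $\sum_j(y_j-S_j)^2/\sigma_j^2=N$. Thus $-g^Th\le\sqrt N\rho$, and (1.2) gives $\rho(x)\le\sqrt N$ for every $x$.

**2.2. Three-parameter variance functions.** For a single data set with $s>0$ and $U=(0,\infty)^3$, we consider

$$u_1+u_2s+u_3s^2,\qquad u_1+u_2s^{u_3},\qquad (u_1+u_2s)^{u_3}.$$

The last is used for immunoassays [17].

**Counter Example 2.3.** Let $C=[-0.9,0.9]^2$ and take the following two data sets, with $v(s)=s$.

| $y_j$ in each set | $S_j(x)$ in set 1 | $S_j(x)$ in set 2 |
|---|---|---|
| 320 | $640(1+x_1)$ | $640(1-x_1)$ |
| 10 | $1+x_2$ | $1-x_2$ |
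| 0 | $59(1+x_2)$ | $59(1-x_2)$ |

*The only GLS estimate is $0$. For each $x^0\ne0$ in $C$, there is a neighborhood of $0$ that no sequence (1.1) enters.*

*Proof.* Let $\theta=(\widehat u_2-\widehat u_1)/(\widehat u_1+\widehat u_2)\in(-1,1)$. The sets have weights proportional to $1+\theta$ and $1-\theta$. The normal equations separate and give

$$T_i(x)=c_i\,\frac{x_i-\theta}{1-\theta x_i},\qquad c_1=\frac12,\quad c_2=\frac56 .$$

Since $|T_i|<c_i$, the constraints are inactive. We have $\widehat u_2(x)=\widehat u_1(-x)$ and

$$3\widehat u_1(x)=\frac{160}{1+x_1}+\frac{100}{1+x_2}+40+640x_1+60x_2 .$$

The identity $(1+\theta)\widehat u_1=(1-\theta)\widehat u_2$ therefore reads

$$160\frac{\theta-x_1}{1-x_1^2}+100\frac{\theta-x_2}{1-x_2^2}+40\theta+640x_1+60x_2=0. \tag{2.1}$$

Clearly $T(0)=0$. At any fixed point, $(1-c_i)x_i=\theta(x_i^2-c_i)$, and so $(\theta-x_i)/(1-x_i^2)=\theta/(1-c_i)$. Substitution in (2.1) gives $\theta\,(20+1280x_1^2+360x_2^2)=0$. Hence $\theta=0$ and $x=0$.

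Next, no segment from $x\neq0$ to $T(x)$ contains $0$. Otherwise $c_i(\theta-x_i)=\nu x_i(1-\theta x_i)$ for both $i$ and some $\nu\ge0$. If $\theta=0$, this forces $x=0$. If $\theta>0$, it forces $0<x_i\le\theta$, which contradicts (2.1). The case $\theta<0$ is symmetric.

Finally, (2.1) gives $\theta=-8x_1/5+2x_2/15+O(|x|^2)$, so

$$J=T^{(1)}(0)-I=\begin{pmatrix}3/10&-1/15\\4/3&-5/18\end{pmatrix}.$$

Its eigenvalues are $(1\pm i\sqrt{44})/90$. In the inner product defined by a real Jordan basis, $\langle x,Jx\rangle=\|x\|^2/90$. Hence there is a small $r>0$ such that no step from a point with $\|x\|\le r$ decreases this norm. The segments starting from points with $\|x\|\ge r$ form a compact set, at some distance $d>0$ from $0$. By induction, $\|x^k\|\ge\min(\|x^0\|,d)$. $\square$

It follows that no continuous merit function can be decreased along every nonzero step. Indeed, the closure of the set reachable from $x^0$ is compact, is invariant under (1.1), and excludes $0$. At a minimizer over this set no decrease is possible.

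## 3. Algorithm

With two variance parameters, one of which is a scale, the line search can be replaced by bisection on the other.

THEOREM 3.1. *Suppose that Assumption 1.1 holds with $V_j(s,u)=u_1v_j(s,u_2)$, and that $\widehat u_2$ takes values in a compact interval $J$. Put $q_j(s,t)=(s-y_j)/v_j(s,t)$. Suppose that we are given $\chi\ge1$ and positive weights $w_j(t)$ with*

$$w_j(t)/\chi\le\partial_sq_j(s,t)\le w_j(t)\qquad(s\in S_j(C),\ t\in J).$$

*Let $\Lambda\ge2$ bound $|S_j|$, $|q_j|$, $|\partial_tq_j|$, $w_j$, $1/w_j$, $1/\widehat u_1$, the length of $J$, and the Lipschitz constant of $\widehat u_2$ as a function of $S(x)$. For $0<\epsilon<1$, the algorithm below finds $x$ with $\rho(x)\le\epsilon$ by solving $O(\chi\log^2(\chi N\Lambda/\epsilon))$ linear least-squares problems over $C$.*

> *Step 0:* Choose $x\in C$ and set $\delta=\epsilon^2/(7\Lambda^4N)$.
>
> *Step 1:* Let $t$ be the midpoint of $J$.
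>
> *Step 2:* Repeat $\lceil\chi\log(2\Lambda^2\sqrt N/\delta)\rceil$ times: replace $x$ by the minimizer over $z\in C$ of $\sum_jw_j(t)\{S_j(z)-S_j(x)+q_j(S_j(x),t)/w_j(t)\}^2$.
>
> *Step 3:* If $|\widehat u_2(x)-t|\le2\Lambda\delta$, stop. Otherwise keep the upper half of $J$ if $\widehat u_2(x)>t$ and the lower half if not, and go to Step 1.

*Proof.* In terms of $s=S(x)$, Step 2 applies the maps $s_j\mapsto s_j-q_j/w_j$ and projects onto $S(C)$ in the weighted norm. This is a contraction with factor $1-1/\chi$. Its fixed point $s(t)$ satisfies

$$q(s(t),t)^T(s'-s(t))\ge0\qquad(s'\in S(C)), \tag{3.1}$$

and Step 2 ends with $|S(x)-s(t)|\le\delta$. Adding the inequalities (3.1) for $t$ and $t'$ gives

$$\frac{|s(t)-s(t')|^2}{\chi\Lambda}\le\{q(s(t'),t')-q(s(t'),t)\}^T(s(t)-s(t')).$$

Thus $s(t)$ has Lipschitz constant $\chi\Lambda^2\sqrt N$.

Let $\psi(t)$ be the value of $\widehat u_2$ at $s(t)$, minus $t$. It has Lipschitz constant $\Lambda'=1+\chi\Lambda^3\sqrt N$. It is nonnegative at the left end of $J$ and nonpositive at the right end. Since $\widehat u_2(x)-t$ is within $\Lambda\delta$ of $\psi(t)$, Step 3 preserves these signs. The algorithm therefore stops once $J$ is shorter than $\Lambda\delta/\Lambda'$.

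At termination, $|q(S(x),\widehat u_2(x))-q(s(t),t)|\le3\Lambda^2\sqrt N\delta$. By (3.1),

$$\widehat u_1(x)\,\Gamma(x)\le\Lambda\sqrt N\delta+6\Lambda^3N\delta .$$

Hence $\Gamma(x)\le\epsilon^2$, and (1.2) completes the proof. $\square$

*Remark 3.1.* For comparison, the ELS algorithm of [5] reaches a small step in polynomially many iterations for any number of data sets. In Example 2.1, let the means lie in a fixed compact interval on which $v$ is positive and twice continuously differentiable. Let $Y\ge2$ bound $|y_j|$ and $1/\widehat u_i$.

As a function of $S$, the objective $G$ has Hessian at most $O(Y^3)I$, and $\sigma_j^2=O(Y^2)$. The subproblem in [5] has gradient $\nabla G$ and Hessian $F$. Backtracking along its solution $h$ therefore decreases $G$ by at least a constant times $Y^{-5}h^TFh$. The range of $G$ is $O(N\log Y)$, so at most $O(NY^6/\epsilon^2)$ of these solutions are longer than $\epsilon$ standard errors. When $v$ is constant, they are the GLS steps.

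## 4. Complexity

In this section $C=[0,1]^n$ and the variance model is fixed. The data, the coefficients of $S$, and $\epsilon>0$ are rational inputs written in binary. The *GLS problem* is to find $x\in C$ with $\rho(x)\le\epsilon$, given an instance satisfying Assumption 1.1.

LEMMA 4.1. *The following problem is PPAD-hard. We are given a rational $\xi>0$ and rational affine functions $c_1,\dots,c_n$, where $c_k$ depends only on $x_1,\dots,x_{k-1}$ when $k\ge3$. Find $x\in C$ such that*

$$|x_k-[c_k(x)]|\le\xi\qquad(k=1,\dots,n). \tag{4.1}$$

*Proof.* By [14, Theorem 14], it is PPAD-hard to find an exact fixed point of a self-map of $[0,1]^2$ given by a circuit of rational constants, sums, maxima, and multiplications by constants. All gate values are bounded in absolute value by a number $B_0$ of polynomial length, and

$$\max(a,b)=b+2B_0\,[(a-b)/(2B_0)].$$

Let $x_1,x_2$ be the inputs. Introduce one variable for each such bracket, in order of evaluation, and let $c_1,c_2$ be the outputs. Fixed points then correspond to solutions of (4.1) with $\xi=0$.

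Given an approximate solution, record which of $c_k\le0$, $0\le c_k\le1$, $c_k\ge1$ holds for each $k$. Minimizing $\max_k|z_k-[c_k(z)]|$ over $z\in C$ subject to these inequalities is a linear program. Its value is at most $\xi$ and has polynomial length. For a suitable $\xi$ of polynomial length the value must be zero, and we recover an exact solution. $\square$

The next assumption says that the model can adjust $m$ variance levels independently and that each level responds to the mean.

*Assumption 4.1.* The model allows any number of observations with each of the variance functions $W_1,\dots,W_m$, which need not be distinct. There are $u^*\in U$ and rationals $s_i$, $d_i>0$, $\kappa_i\ne0$ such that $W_i$ is positive and twice continuously differentiable for $s$ near $s_i$ and $u\in U$, and:

1. $W_i(s_i,u^*)=d_i^2$ and $d_i\,\partial_s\log W_i(s_i,u^*)=\kappa_i$.
2. The vectors $\partial_u\log W_i(s_i,u^*)$ are linearly independent.
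3. If $s_i^k\to s_i$ and $W_i(s_i^k,u^k)\to d_i^2$ for all $i$, then $u^k\to u^*$.

*Remark 4.1.* Example 2.1 satisfies this assumption if $v^{(1)}/v$ has a nonzero rational value at a rational point. Take every $s_i$ to be that point and $d_i$ to be any positive rational.

All three functions in Example 2.2 satisfy it as well. For the first, take $u^*=(1,2,1)/16$ and $s_i=i$, and use the Vandermonde determinant. For the others, take $u^*=(1,1,1)$ and $(s_i)=(3,8,15)$. Condition 2 follows from the strict convexity of $s\log s$. For condition 3, note that when $0<a_1<a_2<a_3$, the ratio

$$\frac{a_3^t-a_2^t}{a_2^t-a_1^t}=\int_{a_2}^{a_3}(s/a_2)^{t-1}ds\Big/\int_{a_1}^{a_2}(s/a_2)^{t-1}ds$$

is strictly increasing in $t>0$. Apply this with $(a_i,t)=(s_i^k,u_3^k)$ for the second function and with $(a_i,t)=(W_i(s_i^k,u^k),1/u_3^k)$ for the third. It gives $u_3^k\to1$. Two linear equations then give the convergence of $u_1^k$ and $u_2^k$.

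LEMMA 4.2. *Under Assumption 4.1, take $m$ groups of $K$ observations. In group $i$ let*

$$V_j=W_i,\qquad y_j=s_i+d_ie_j,\qquad S_j=s_i+d_ia_j,$$

*where $e_j=\pm1$ and $|a_j|\le\delta$. If $\delta$ is small, then $L_N$ has a unique minimizer in $u$, and for $j$ in group $i$,*

$$d_i^2/\sigma_j^2=1-\kappa_ia_j+\langle(\kappa_i+2e)a\rangle_i+O(\delta^2).$$

*Here $\langle\cdot\rangle_i$ is the average over group $i$. All constants depend only on the model.*

*Proof.* Put $z_j(u)=\log\{V_j(S_j,u)/(y_j-S_j)^2\}$ and $\varphi(z)=z+\exp(-z)-1\ge0$. Up to a term free of $u$, we have $2L_N=\sum_j\varphi(z_j)$. Also $z_j(u^*)=O(\delta)$.

If $u$ does at least as well as $u^*$, each group contains an index with $\varphi(z_j(u))=O(\delta^2)$, and hence $z_j(u)=O(\delta)$. Condition 3 places $u$ near $u^*$, and condition 2 then gives $|u-u^*|=O(\delta)$. So a minimizer exists, and all $z_j=O(\delta)$ on a ball containing every minimizer.

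Write $p_i=\nabla_u\log W_i(s_i,u^*)$. On this ball, the Hessian of $2L_N/K$ is $\sum_ip_ip_i^T+O(\delta)$, which proves uniqueness. Stationarity gives $\sum_i\langle z\rangle_i\,p_i=O(\delta^2)$, so each $\langle z\rangle_i=O(\delta^2)$.

With $\zeta_i=\log\{W_i(s_i,\widehat u)/d_i^2\}$, Taylor's theorem gives

$$\log(\sigma_j^2/d_i^2)=\zeta_i+\kappa_ia_j+O(\delta^2),\qquad z_j=\zeta_i+(\kappa_i+2e_j)a_j+O(\delta^2).$$

Averaging the second equation determines $\zeta_i$, and the first then gives the result. $\square$

THEOREM 4.3. *If Assumption 4.1 holds with $m\ge3$, the GLS problem is PPAD-hard. In particular, it is PPAD-hard for one data set with any of the variance functions in Example 2.2.*

*Proof.* We first compute the contribution of one group. Give group $i$ an affine function $\beta_i$ and a list of $r$ affine functions. For each $\alpha$ in the list, create four observations as in Lemma 4.2, with $a_j=\tau\ell_j(x)$ and

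$$(e_j,\ell_j)=(1,\alpha),\quad(-1,\alpha),\quad(1,\beta_i),\quad(-1,-\beta_i).$$

Let $R\ge1$ bound every $|\ell_j|$ on $C$, and put $\delta=\tau R$. The average in Lemma 4.2 is

$$b_i=\tau\Big(\beta_i+\frac{\kappa_i}{2r}\sum\alpha\Big).$$

Observation $j$ contributes

$$\tau\nabla\ell_j\,\{-e_j+(1+\kappa_ie_j)\tau\ell_j-e_jb_i+O(\delta^2)\}$$

to $g$. When we sum over the group, the terms in $\beta_i\nabla\beta_i$ cancel, leaving

$$-2r\tau\nabla\beta_i+\tau^2\sum\alpha\,(2\nabla\alpha-\kappa_i\nabla\beta_i)+O(r\delta^3). \tag{4.2}$$

The error bounds here are componentwise.

Now take an instance of Lemma 4.1, padded so that $n\ge m$. Put $f_k=x_k-c_k(x)$, and let $B\ge1$ bound the $f_k$ and their partial derivatives on $C$. For a small $\omega>0$, set

$$\omega_k=\omega^{\max(0,\,k-m+1)},\qquad\eta=\omega\,\omega_n,\qquad r=2(n-m+1)+1.$$

Choose the groups as follows.

- For $i<m$, the list consists of $\eta f_i$ and $r-1$ zeros, and $\beta_i=-4x_i/(\kappa_i\eta)$.
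- For $i=m$, the list consists of $\pm\omega_lf_l$ for $m\le l\le n$ and one zero, and $\beta_m=-\sum_{i<m}\beta_i$.

The triangular form of the $f_l$ makes $S$ one-to-one, so Assumption 1.1 holds for small $\tau$. Since $\sum\beta_i=0$, summing (4.2) gives

$$g=\tau^2\Big\{\sum_{i<m}(4f_i\nabla x_i+2\eta^2f_i\nabla f_i)+4\sum_{l\ge m}\omega_l^2f_l\nabla f_l\Big\}+O(N\delta^3).$$

For $l\ge m$ we have $\partial_lf_l=1$, and $\partial_kf_l=0$ when $k>l$. Therefore

$$\frac{g_k}{4\tau^2\omega_k^2}=f_k+O(nB^2\omega^2)+O(N\tau R^3/\eta^2). \tag{4.3}$$

Choose first $\omega$ and then $\tau$ so that each error is at most $\xi/4$. Both can have polynomial length.

Put $t=1/(4\tau^2\omega_k^2)$ and $z_k=[x_k-tg_k]$. Then $|z_k-[c_k(x)]|\le\xi/2$. The projection inequality gives

$$(x_k-z_k)^2\le tg_k(x_k-z_k)\le t\,\Gamma .$$

Thus (4.1) holds whenever

$$\Gamma(x)\le(\xi\tau\eta)^2. \tag{4.4}$$

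Each summand in (1.3) is $1+O(\delta)$, so $\Gamma\le2\sqrt N\rho$. Taking $\epsilon=(\xi\tau\eta)^2/(2N)$ completes the reduction. $\square$

THEOREM 4.4. *Let $v$ be a nonconstant rational function with rational coefficients. Let $I$ be a compact interval with distinct rational endpoints on which $0<v<\infty$ and*

$$v(s)+(y-s)v^{(1)}(s)>0\qquad(s,y\in I). \tag{4.5}$$

*Consider Example 2.1 with all data and all ranges $S_j(C)$ in $I$. The GLS problem is solvable in polynomial time for $m\le2$ and is PPAD-complete for each $m\ge3$.*

Condition (4.5) says that each quasi-deviance term has a positive second derivative. It holds on all sufficiently short intervals around a point where $v$ is positive. For $v(s)=s$ it holds on every $I\subset(0,\infty)$.

*Proof.* Hardness follows from Theorem 4.3, with $s_i$ interior to $I$ and $d_i$ small.

For the upper bounds, minimize the largest absolute residual in a given data set over $C$. This is a linear program, and its value is positive by Assumption 1.1. Hence $1/\widehat u_i$, $g$, and the derivatives of $g$ have bounds of polynomial length.

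For $m=2$, apply Theorem 3.1 with parameters $u_1$ and $t=u_2/u_1$. Use weights $w$ and $w/t$ in the two sets, where $w$ is a rational upper bound for $\partial_s\{(s-y)/v(s)\}$ on $I^2$. By (4.5), $\chi$ is a constant, and $\log\Lambda$ is polynomial. Each subproblem is a convex quadratic program and is solvable in polynomial time [11]. Because Step 2 is a contraction, its iterates may be rounded to polynomial length at the cost of a constant number of extra repetitions. For $m=1$, Step 2 alone suffices.

For membership we use [8, Proposition 2.2]. If a self-map of a cube is computable in polynomial time and has a Lipschitz constant of polynomial length, then finding a point that it moves by at most a given $\delta$ is in PPAD. Apply this to $x\mapsto([x_k-g_k(x)])_k$. The projection inequality gives $\Gamma\le\delta(\sqrt n+|g|)$, and (1.2) finishes the proof. $\square$

When the variance is proportional to the mean, the constraints can be removed.

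THEOREM 4.5. *For three data sets with $v(s)=s$, affine means, and positive data, it is PPAD-hard to find $x$ with all $S_j(x)>0$ and $g^TF^{-1}g\le\epsilon^2$. This holds on instances where $g$ has a zero.*

*Proof.* Start from the construction in Theorem 4.3, with $s_i=2$, $d_i=1$ and $K=4r$. Put $\nu=\epsilon=\delta^3$. To each data set add $2n$ observations with value $\nu$ and means $\nu x_k$ and $\nu(1-x_k)$. The domain is now $(0,1)^n$.

For each weight vector in the simplex, the weighted sum of the terms $S_j-y_j\log S_j$ has a unique minimizer, which depends continuously on the weights. Apply Brouwer's theorem to the map sending the weights to the normalized values of $1/\widehat u_i$ at this minimizer. It gives a root of the new estimating equations.

We keep $g$, $\widehat u$, $N$, $\Gamma$ for the original instance. The new variance parameters are $K(\widehat u_i+\pi)/(K+2n)$, where

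$$0\le K\pi\le\sum_k\frac{\nu}{x_k(1-x_k)} .$$

Replacing them by $\widehat u_i+\pi$ only decreases the stopping criterion. Put

$$\mu=\sum_i\frac1{\widehat u_i+\pi}=O(1),\qquad\theta_k=\frac{\mu\nu}{x_k(1-x_k)},\qquad\Theta=\sum_k\theta_k.$$

The added observations contribute $(2x_k-1)\theta_k$ to the $k$-th estimating function and $\theta_k$ to $F_{kk}$. The contribution of the original observations to that function changes by $O(K\delta\mu\pi)=O(\delta\Theta)$, and they contribute at most $1$ to $F_{kk}$. By the Cauchy-Schwarz inequality, the stopping criterion implies

$$|g_k+(2x_k-1)\theta_k|\le\epsilon(1+\theta_k)+O(\delta\Theta). \tag{4.6}$$

Now $g_k=O(N\delta^2)$ and $\theta_k\le|2x_k-1|\theta_k+4\mu\nu$. When $n\delta$ is small, summing over $k$ gives $\Theta=O(nN\delta^2)$. For $z_k\in[0,1]$ we also have $(2x_k-1)\theta_k(z_k-x_k)\le\mu\nu$. Hence (4.6) gives $\Gamma=O(n^2N\tau^3R^3)$. This implies (4.4) for a sufficiently small $\tau$ of polynomial length. $\square$

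## 5. Statistics

So far the data have been chosen adversarially. We now draw them from the model. Fix $K\ge2$ and let $C=[-1,1]^n$. A *Poisson design* consists of rational affine means, with values in $[3/4,5/4]$ on $C$, divided into data sets of size $K$. We use Example 2.1 with $v(s)=s$ and require Assumption 1.1 for all nonnegative integer data.

The $y_j$ are independent Poisson variables with means $S_j(0)$. Thus both the mean model and the variance model are true, with parameters $\overline x=0$ and $\overline u=\mathbf 1$. The next lemma shows that $g$ can nevertheless imitate any affine vector field.

LEMMA 5.1. *Let $M\in\mathbf R^{n\times n}$ and $b\in\mathbf R^n$ have rational entries in $[-1,1]$. Let $H\ge1$ and $\tau>0$ be rational, with $nH\tau$ sufficiently small. There is a Poisson design with $10n+1$ data sets that has the following property. If it is repeated $t$ times, with new data sets each time, then with probability $1-O(n/(t\tau^4))$, for all $x\in C$,*

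$$\frac{g(0)}{2t\tau^2}=b+O(\Delta),\qquad\frac{g^{(1)}(x)}{2t\tau^2}=M+O(\Delta),\qquad\frac{F(x)}{2t\tau^2}=cH^2I+O(n+\Delta).$$

*Here $\Delta=n^2H^3\tau$ and the bounds are entrywise. The number $c>0$ and all constants depend only on $K$. The design is computable in time polynomial in the input length and $1/\tau$. If $b=0$, then $E[g(0)]=0$.*

*Proof.* For one data set with mean vector $s$ and data $y$, put

$$P=\sum_{l=1}^K\frac{(y_l-s_l)^2}{s_l},\qquad w_l=\frac K{s_lP},\qquad\phi_l=w_l\,(s_l-y_l).$$

If $s=\mu+Ax$, this set contributes $A^T\phi$ to $g$ and $A^T\mathrm{diag}(w)A$ to $F$.

We first choose $\mu$. If $s\in[3/4,5/4]^K$ and $y\ne\mathbf 1$, then $P$ is at least a constant times $1+|y|^2$. So $w$, $\phi$, and their first two derivatives in $s$ are bounded uniformly over these $s$ and $y$. For $y=\mathbf 1$, put $q_l=1-1/s_l$. Then

$$\partial_l\phi_j=K\left\{\frac{\mathbf e_j^T\mathbf e_l}{s_j^2P}-\frac{q_jq_l(2-q_l)}{P^2}\right\}.$$

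Take $s=\mu=\mathbf 1+\delta a$, where $a=\mathbf e_1-\mathbf e_2$. As $\delta\downarrow0$,

$$\phi_1\sim\frac K{2\delta},\qquad\partial_s\phi=\frac K{2\delta^2}(I-aa^T)+O(1/\delta),$$

$$\partial_2\phi_1-\partial_1\phi_2=\frac{Kq_1q_2(q_2-q_1)}{P^2}\sim\frac K{2\delta}.$$

The probability that $y=\mathbf 1$ tends to $\exp(-K)$. Hence these terms dominate in $p=E[\phi(\mu,y)]$ and $\Phi=E[\partial_s\phi(\mu,y)]$. We can therefore fix a small rational $\delta$ for which

$$p_1>0,\qquad\Phi_{12}>\Phi_{21},\qquad z_\pm^T\Phi z_\pm=\pm1,$$

where $z_\pm$ are suitable multiples of $\mathbf e_1\pm\mathbf e_2$. Fix also a small closed ball about $\mu$ that excludes $\mathbf 1$. On this ball, $P>0$ and the uniform bounds above hold for every $y$.

Next we represent $M$. Let $Z$ be the $2\times2$ matrix whose only nonzero entry is $Z_{12}=1$, and let

$$A_1=(\mathbf e_1,\mathbf e_2)/\sqrt{\Phi_{12}-\Phi_{21}}.$$

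Then $Z-A_1^T\Phi A_1$ is symmetric, so it has the form $\pm a_2a_2^T\pm a_3a_3^T$. Taking $A_i=z_\pm a_i^T$ with the corresponding signs gives $\sum_{i=1}^3A_i^T\Phi A_i=Z$.

Let $B_k$ be the $2\times n$ matrix with rows $\mathbf e_k^T$ and $\mathbf e_k^TM$. Let $\mathcal A$ be the list of the $5n$ matrices $A_iB_k$ and $Hz_\pm\mathbf e_k^T$. With $D=E[\mathrm{diag}\,w(\mu,y)]$ and $c=z_+^TDz_++z_-^TDz_-$, we have

$$\sum_{A\in\mathcal A}A^T\Phi A=\sum_kB_k^TZB_k=M,\qquad\sum_{A\in\mathcal A}A^TDA=cH^2I+O(n).$$

Round the nonzero entries of these matrices, and of $b'=b/p_1$, to rationals with error at most $\tau$. This changes the two sums by $O(nH\tau)$. It can be done in the stated time, because the required constants come from $p$ and $\Phi$ by arithmetic and square roots, and the Poisson series can be truncated.

For each rounded $A\in\mathcal A$, take two data sets with means $\mu\pm\tau Ax$. Take one more with mean $\mu+2\tau^2\mathbf e_1b'^Tx$. All mean vectors lie within $O(nH\tau)$ of $\mu$, and the matrices $Hz_\pm\mathbf e_k^T$ make $S$ one-to-one. The expected contributions $\pm\tau A^Tp$ to $g(0)$ cancel in pairs, leaving $2\tau^2p_1b'$.

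For each data set, average $\phi$, $\partial_s\phi$ and $w$ at $s=\mu$ over the $t$ repetitions. By Chebyshev's inequality, all these averages are within $\tau^2$ of their expectations with the stated probability. Moving from $\mu$ to the mean at $x$ changes them by $O(nH\tau)$. Summing the contributions of the $10n+1$ sets proves the three estimates. $\square$

THEOREM 5.2. *For each $K\ge2$ there is a Poisson design with $n=2$ for which the following holds with probability $1-O(1/t)$ when the design is repeated $t$ times. There is exactly one GLS estimate $x^*$, and it is not a limit point of any sequence (1.1) with $x^0\ne x^*$. Moreover, $x^*-\overline x=O(N^{-1/2})$ in probability.*

*Proof.* Apply Lemma 5.1 with

$$b=0,\qquad M=-\frac12\begin{pmatrix}1&-2\\2&1\end{pmatrix}.$$

Choose first $H$ large and then $\tau$ small. Write $\tilde g=g/(2t\tau^2)$ and work on the event in the lemma.

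The map $x\mapsto x-M^{-1}\tilde g(x)$ is a contraction of $C$ into the disc of radius $1/4$. So $g$ has a unique zero $x^*$, and $|x^*|=O(|\tilde g(0)|)$. Since $\tilde g(0)$ is an average of $t$ independent bounded vectors of mean zero, the last assertion follows.

On the half-open side $x_1=1$, $-1\le x_2<1$, we have $(Mx)_2\le-1/2$. Hence $g_2<0$ and $\Gamma>0$ there. The matrix $M$ commutes with quarter turns, so the same argument covers the whole boundary. By (1.3), $x^*$ is the only GLS estimate.

By (1.2), every step has length $O(H^{-2})$, which we may take to be less than $1/8$. When $|x-x^*|\le1/2$, the constraints are therefore inactive and

$$T(x)-x=-F^{-1}g=\frac1{cH^2}\{-M+O(H^{-2}+\Delta)\}(x-x^*).$$

Since $-z^TMz=|z|^2/2$, this step has a nonnegative inner product with $x-x^*$. It follows that $|x^k-x^*|\ge\min(|x^0-x^*|,3/8)$ for all $k$. $\square$

For the last theorem we use the following result, which is [3, Theorem 4.1(ii)]; see also [6, Theorem 4.4]. There is a constant $\epsilon_0>0$ such that, for rational $M$ and $b$ with entries in $[-1,1]$, it is PPAD-hard to find $x\in[-1,1]^n$ with

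$$(Mx+b)^T(x-z)\le\epsilon_0\qquad(z\in[-1,1]^n). \tag{5.1}$$

THEOREM 5.3. *Fix $K\ge2$ and $\gamma>0$. Suppose that a polynomial-time algorithm, given any Poisson design and data drawn from it, finds $x\in C$ with $\rho(x)\le N^{1/2-\gamma}$ with probability at least $1/2$. Then every problem in PPAD is solvable in randomized polynomial time.*

*Proof.* Given $M$ and $b$, apply Lemma 5.1 with $H=1$ and $\tau$ a small constant times $n^{-4}$. On the event in the lemma, for all $x,z\in C$,

$$\big|\{g(x)/(2t\tau^2)-Mx-b\}^T(x-z)\big|=O(n^2\Delta)\le\epsilon_0/2.$$

The weights $1/\sigma_j^2$ are bounded and $\sum_j(y_j-S_j)^2/\sigma_j^2=N$. Thus (1.3) gives $\Gamma=O(\sqrt N\rho)$. Since $N=(10n+1)Kt$, a successful output satisfies

$$\Gamma(x)/(2t\tau^2)=O(n\tau^{-2}N^{-\gamma}).$$

Take $t$ to be a sufficiently large polynomial in $n$. Then the right side is at most $\epsilon_0/2$, and the event in the lemma has probability at least $7/8$. The Poisson data can be simulated in polynomial time to within total variation $1/8$. Thus we obtain (5.1) with probability at least $1/4$. The condition can be checked, so the trial can be repeated. $\square$

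*Remark 5.1.* Theorem 5.3 applies even to algorithms that know the true parameters. The exponent $1/2$ cannot be increased, since every point has $\rho\le N^{1/2}$. On the same instances $1/\widehat u_i$ is bounded, and $\max_jy_j=O(\log N)$ with probability tending to one. By Remark 3.1, the algorithm of [5] brings its own step below one standard error in $O(N\log^6N)$ iterations.

## 6. Conclusion

A line search alone cannot replace the extra term in the algorithm of Bell and Schumitzky. The GLS estimate can be unique and root-$N$ consistent while every damped iteration started elsewhere avoids it. It can also be intractable, under a standard complexity assumption, on data for which approximate ELS stationary points are easy to find.

These results concern the fully iterated estimate and specially constructed designs. The lower bounds for three variance parameters use exponentially small tolerances. Those for random data use many small data sets and an atom of the Poisson distribution. We do not know whether Theorems 5.2 and 5.3 hold for normal data, or what the complexity is for two variance parameters without the convexity hypothesis of Theorem 3.1.
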